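# Adaptive Privacy of the Sampled Gaussian Mechanism with Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private training algorithms combine random batches with Gaussian noise that is correlated across steps, and they choose each query after seeing the earlier answers. Adaptivity is known to cost nothing when there is no sampling, or when the matrix defining the correlations is nonnegative. Its cost for a general matrix has been open.

This work determines that cost, which turns out to depend on the sampling scheme. Under Poisson sampling, adaptivity raises the required noise by at most an absolute constant factor. We give a formula for this noise that is tight up to constants for every matrix and can be estimated in polynomial time. Under balls-in-bins sampling, an adaptive analyst can reduce the gain from amplification to its square root, and no further. Under general schemes, almost the entire gain can be lost.

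## 1 Introduction and Definitions

Privacy amplification by sampling rests on a secret: which batches contain a given record. An analyst who chooses queries adaptively learns something about this secret and can aim later queries at it. We ask how much amplification survives.

For the Sampled Gaussian Mechanism (SGM) of Abadi et al. [ACG+16], all of it does. Mironov, Talwar and Zhang [MTZ19] reduce one step of SGM to a fixed scalar query and compute the moments $A_\alpha$ of its likelihood ratio. Samples and noise are fresh at every step, so composition takes care of adaptivity. They also point to the broader problem of converting all of a mechanism's randomness into a privacy guarantee.

Later algorithms correlate the noise across steps through a matrix $C$ [KMS+21], and step-by-step composition no longer applies. Denisov et al. [DMR+22] showed that without sampling, adaptivity is free for every $C$. With sampling, Choquette-Choo et al. treated banded matrices under a specially designed scheme [CGM+23], and extended the reduction to a fixed scalar query to all *nonnegative* matrices [CGST24]. The accountants of [CGH+25, SK26] rely on this reduction, and handle a signed matrix by passing to its entrywise absolute value $|C|$. Section 1.4 of [CGH+25] observes that this may be too loose and that the usual arguments for removing adaptivity and dimension fail for signed matrices. It leaves that case open, along with tight accounting under Poisson sampling.

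In this paper we settle the signed case up to constant factors, for both Poisson and balls-in-bins sampling. There are two main ideas. The first is to let the order $\alpha$ of the moments accountant be a stopping time. The second is that, under Poisson sampling, centering and sign rounding bound the relevant moments by quantities that do not depend on the analyst.

**Definition 1 (Differential privacy).** Distributions $P,Q$ are *$(\varepsilon,\delta)$-close* if $Q(E)\le e^\varepsilon P(E)+\delta$ and $P(E)\le e^\varepsilon Q(E)+\delta$ for all events $E$. A mechanism is $(\varepsilon,\delta)$-DP if its output laws are $(\varepsilon,\delta)$-close on any two datasets that differ by the presence of one record.

**Definition 2 (Sampling scheme).** A scheme is a distribution $\pi$ on $\{0,1\}^T$. Each record independently draws $x\sim\pi$ and joins the batch $B_t$ if $x_t=1$. In *Poisson sampling* the $x_t$ are independent Bernoulli$(q)$. In *balls-in-bins sampling* with $N$ bins [CGH+25, Chu+25], the record draws a uniform $s\in[N]$, and $x_t=1$ exactly when $t\equiv s\pmod N$.

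**Definition 3 (Correlated SGM).** Let $C$ be a real lower-triangular $T\times T$ matrix. At step $r$ the analyst submits a function $f_r$ from batches to $\mathbb R^d$ with $\ell_2$-sensitivity 1 and receives
$$Y_r=\sum_{t\le r}C_{rt}f_t(B_t)+\sigma Z_r,$$
where the $Z_r$ are independent standard Gaussians. The queries are *adaptive* if $f_r$ may depend on $Y_{<r}$, and *fixed* otherwise.

For invertible $C$, this is equivalent to releasing $f_t(B_t)+\sigma(C^{-1}Z)_t$. By the Cholesky decomposition, every nondegenerate covariance across steps has this form.

For $w\in\mathbb R^T$ and $g_1,\dots,g_T\in\mathbb R^d$, write $C(w\circ g)$ for the array whose row $r$ is $\sum_tC_{rt}w_tg_t$. We use $|\cdot|$ for the Euclidean norm of a vector or array and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. Throughout,
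$$0<\varepsilon\le1,\qquad 0<\delta\le\min(\varepsilon^2,10^{-5}),\qquad m=2\lceil\tfrac12\ln(1/\delta)\rceil,\qquad n=\lceil m/\varepsilon\rceil .$$
In particular, $m\ge12$, $e^{-m}\le\delta$ and $1/\varepsilon\le e^{m/2}$.

**Definition 4 (Noise levels).** Let $\sigma_{\rm ad}$ and $\sigma_{\rm fix}$ be the infima of the $\sigma$ for which the mechanism is $(\varepsilon,\delta)$-DP in every dimension $d$, against adaptive and fixed queries respectively. Let $\Delta$ be the supremum of $|C(x\circ g)|$ over $x$ in the support of $\pi$ and $|g_t|\le1$. The *unamplified* noise is $\sigma_{\rm un}=\Delta\sqrt m/\varepsilon$.

Up to a constant, $\sigma_{\rm un}$ is the noise prescribed by an analysis that takes no credit for sampling. Table 1 compares earlier results with ours.

| Reference | Conditions | Result |
|---|---|---|
| [MTZ19] | Poisson, $C=I$ | exact Rényi DP from a fixed scalar query |
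| [DMR+22] | no sampling, any $C$ | $\sigma_{\rm ad}=\sigma_{\rm fix}$ |
| [CGST24, CGH+25] | sampling, $C\ge0$ | $\sigma_{\rm ad}=\sigma_{\rm fix}$ |
| this work, Theorem 14 | Poisson, any $C$, $q\le\frac12$, $\delta\le(\varepsilon q)^2$ | $\sigma_{\rm ad}\asymp\sigma_{\rm fix}$, with a formula |
| this work, Theorems 17, 18 | balls-in-bins, any $C$ | $\sigma_{\rm ad}\lesssim\sqrt{\sigma_{\rm fix}\,\sigma_{\rm un}}$, and this is attained |
| this work, Theorem 18 | general $\pi$ | $\sigma_{\rm fix}\le1$ and $\sigma_{\rm ad}\ge\sigma_{\rm un}^{1-o(1)}$ can occur |

*Table 1: The cost of adaptivity. In the balls-in-bins row, $\sigma_{\rm ad}$ is taken at $(\varepsilon,5\delta)$.*

## 2 Reducing to a single record

A *query rule* is a sequence of measurable functions $g_t(y_{<t})$ with values in the unit ball of $\mathbb R^d$. The following standard reduction removes all records but one.

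**Lemma 5.** *The mechanism is $(\varepsilon,\delta)$-DP against adaptive queries if and only if, for every query rule, the law $P$ of $\sigma Z$ is $(\varepsilon,\delta)$-close to the law $Q$ of*
$$Y=C(x\circ g(Y))+\sigma Z,\qquad x\sim\pi,$$
*where the equation is solved row by row. The same holds for fixed queries and constant rules.*

*Proof.* Let $*$ be the differing record. Closeness is preserved by mixing, so we may condition on the analyst's coins and on the batches $B_t^-$ formed by the other records. Then $f_t(B_t)=f_t(B_t^-)+x_tg_t$, where $g_t=f_t(B_t^-\cup\{*\})-f_t(B_t^-)$. Subtracting $\sum_tC_{rt}f_t(B_t^-)$ from row $r$ is a bijection of transcripts that can be inverted row by row, and it produces $P$ and $Q$. Conversely, every pair $P,Q$ arises from the datasets $\emptyset$ and $\{*\}$. ∎

## 3 Moment Analysis of Adaptive Shifts

We rescale so that $\sigma=1$ and work in greater generality. An *adaptive shift* consists of a finitely supported secret $x\sim\pi$ and a bounded measurable array $\theta(x,y)$ whose row $r$ depends only on $x$ and $y_{<r}$. Let $P$ be the law of $Z$ and let $Q$ be the law of $Y=\theta(x,Y)+Z$. Define
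$$\Lambda_x(y)=e^{\langle\theta(x,y),y\rangle-|\theta(x,y)|^2/2},\qquad L=\frac{dQ}{dP}=\mathbb E_x\Lambda_x,\qquad A_\alpha=\mathbb E_PL^\alpha .$$
The posterior law of the secret is $\pi_y(x)=\pi(x)\Lambda_x(y)/L(y)$.

Let $P_j$ be the experiment in which the analyst faces $j$ copies of the record. The secrets $x_1,\dots,x_j\sim\pi$ are independent, and $Y=\theta_1+\dots+\theta_j+Z$ with $\theta_a=\theta(x_a,Y)$. Write $\mathbb E_j$ for expectation in this experiment, and put
$$H_j=\sum_{a<b\le j}\langle\theta_a,\theta_b\rangle .$$
With $S=\sum_a\theta_a$, the density of $P_j$ with respect to $\pi^j\otimes P$ is $e^{\langle S,y\rangle-|S|^2/2}$. Expanding $|S|^2$ shows that, for bounded or nonnegative $F(y,x_1,\dots,x_j)$,
$$\mathbb E_{\pi^j\otimes P}\Big[F\prod_{a\le j}\Lambda_{x_a}\Big]=\mathbb E_j\big[Fe^{H_j}\big].\tag{1}$$
In particular, $A_\alpha=\mathbb E_\alpha e^{H_\alpha}$. For one step of SGM this is the binomial sum of [MTZ19]. For fixed queries under balls-in-bins sampling it appears in [SK26].

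### 3.1 Moments of random order

Rare secrets can make $A_\alpha$ enormous even when the mechanism is private. We avoid this by ceasing to add copies as soon as those already drawn look atypical.

**Lemma 6.** *Let $J$ be a function of $(y,x_1,\dots,x_\alpha)$ with values in $\{1,\dots,\alpha\}$, such that the event $\{J=j\}$ depends only on $(y,x_1,\dots,x_j)$. Then for every $\lambda\ge0$,*
$$Q(L\ge e^\lambda)\le\sum_{j=1}^\alpha e^{-(j-1)\lambda}\,\mathbb E_j\big[e^{H_j};\,J=j\big].$$

*Proof.* Fix $y$ and draw the secrets independently from $\pi_y$. The probabilities of the values of $J$ sum to one, so
$$1=\sum_jL^{-j}\,\mathbb E_{\pi^j}\Big[\mathbf 1_{J=j}\prod_{a\le j}\Lambda_{x_a}\Big].$$
Multiply by $L\mathbf 1_{L\ge e^\lambda}$ and bound $L^{1-j}$ by $e^{-(j-1)\lambda}$. Then integrate over $P$ and apply (1). ∎

Since $Q(E)\le e^\lambda P(E)+Q(L\ge e^\lambda)$, this controls one direction of closeness. The choice $J=\alpha$ recovers the usual moments accountant.

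### 3.2 The reverse direction

The symmetry used for the reverse direction in [MTZ19] is not available here. Instead we adapt the transportation argument for lower tails of convex functions (see [BG99]).

Call a map $\Psi$ *causal* if row $r$ of $\Psi(w)$ depends only on $w_{\le r}$. Then $\theta^\Psi(x,w)=\theta(x,\Psi(w))$ is again an adaptive shift. If $\theta$ comes from a query rule, so does $\theta^\Psi$.

We use the triangular form of Talagrand's inequality [Tal96, BKM05]. For every $P'\ll P$, the Knothe–Rosenblatt map $\Psi$ from $P$ to $P'$, which is causal, satisfies $\mathbb E_P|\Psi(w)-w|^2\le2\,\mathrm{KL}(P'\|P)$.

**Lemma 7.** *Suppose that for every causal $\Psi$ there is a set $\mathcal G$ of pairs $(x,y)$ such that the experiments of $\theta^\Psi$ satisfy*
$$P_1[(x_1,Y)\notin\mathcal G]\le\tau,\qquad \mathbb E_2\big[H_2e^{H_2};\ (x_1,Y),(x_2,Y)\in\mathcal G\big]\le\rho^2 .$$
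*Then every event $E$ with $P(E)>0$ satisfies*
$$Q(E)\ge P(E)\Big(1-\tau-\rho\sqrt{2\ln(1/P(E))}\Big).$$

*Proof.* Let $\Psi$ be the Knothe–Rosenblatt map from $P$ to $P(\cdot\mid E)$, and let $u=\Psi(w)-w$. Write $\Lambda^\Psi_x$ for the likelihood ratios of $\theta^\Psi$. Then $\Lambda_x(\Psi(w))=\Lambda_x^\Psi(w)e^{\langle\theta^\Psi,u\rangle}$. Restricting to $\mathcal G$ and using $e^t\ge1+t$ gives
$$\frac{Q(E)}{P(E)}=\mathbb E_PL(\Psi(w))\ge\mathbb E_P\mathbb E_x[\mathbf 1_{\mathcal G}\Lambda_x^\Psi]+\mathbb E_P\big\langle\mathbb E_x[\mathbf 1_{\mathcal G}\Lambda^\Psi_x\theta^\Psi],u\big\rangle .$$
By (1), the first term is at least $1-\tau$, and $\mathbb E_P|\mathbb E_x[\mathbf 1_{\mathcal G}\Lambda^\Psi_x\theta^\Psi]|^2\le\rho^2$. Since $\mathbb E_P|u|^2\le2\ln(1/P(E))$, the Cauchy–Schwarz inequality finishes the proof. ∎

### 3.3 A closed-form bound

The next bound holds for any kind of secret randomness, however often it is reused.

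**Theorem 8.** *Suppose that $|\theta|\le\Delta$ and that, for all $y$ and all distributions $\pi'$,*
$$|\mathbb E_{x\sim\pi'}\theta(x,y)|^2\le a+b\,\mathrm{KL}(\pi'\|\pi).\tag{2}$$
*Put $u=a+b\Delta^2$, and let $\alpha$ be an integer with $2\le\alpha\le1/(4b)$. Then*
$$\frac{\ln A_\alpha}{\alpha-1}\le\alpha u\qquad\text{and}\qquad \mathbb E_2[H_2e^{H_2}]\le2ue^{2u}.$$

*Proof.* Let $G$ have density $e^{H_\alpha}/A_\alpha$ with respect to $P_\alpha$. By (1), under $G$ the transcript has density $L^\alpha/A_\alpha$ with respect to $P$. Given the transcript $y$, the secrets are independent with law $\pi_y$. Hence
$$h:=\mathbb E_GH_\alpha=\binom\alpha2M,\qquad\text{where } M=\mathbb E_G|\mathbb E_{\pi_y}\theta|^2 .$$
We have $\mathrm{KL}(G\|P_\alpha)=h-\ln A_\alpha$ and $A_\alpha\ge1$. Therefore both $\ln A_\alpha$ and $\mathrm{KL}(G\|P_\alpha)$ are at most $h$.

We next bound how far the posterior moves. Nonnegativity of relative entropy gives $\mathbb E_G\ln L^\alpha\ge\ln A_\alpha\ge0$, and so
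$$\alpha\,\mathbb E_G\mathrm{KL}(\pi_y\|\pi)\le\mathbb E_G\sum_i\ln\Lambda_{x_i}.$$
Substituting $Y=S+Z$ yields
$$\sum_i\ln\Lambda_{x_i}=\Big(\langle S,Z\rangle-\tfrac12|S|^2\Big)+\sum_i|\theta_i|^2+3H_\alpha .$$
Row $r$ of $S$ is determined by the secrets and $Z_{<r}$, so the exponential of the bracket has mean one under $P_\alpha$. By the Gibbs variational inequality, the mean of the bracket under $G$ is at most $\mathrm{KL}(G\|P_\alpha)\le h$. Thus
$$\mathbb E_G\mathrm{KL}(\pi_y\|\pi)\le\Delta^2+4h/\alpha\le\Delta^2+2\alpha M .$$
Now (2) gives $M\le u+2\alpha bM\le u+M/2$, so $M\le2u$. The first claim follows from $\ln A_\alpha\le h$. For the second, take $\alpha=2$ and note that $\mathbb E_2[H_2e^{H_2}]=A_2M$. ∎

## 4 Analysis of Poisson Sampling

In this section $q\le1/2$ and $\delta\le(\varepsilon q)^2$. Let $\zeta_j\in\mathbb Z^T$ have independent coordinates, each a difference of two independent Binomial$(j,q)$ variables. Let $\zeta_j'$ be an independent copy. Define
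$$\Gamma=\max_{g\in\{\pm1\}^T}|Cg|,\qquad W_j=\|\langle C\zeta_j,C\zeta_j'\rangle\|_m,\qquad \sigma_\star^2=\frac{q^2m}{\varepsilon^2}\,\Gamma^2+\frac{W_n}m .$$
We will show that both noise levels are of order $\sigma_\star$. Jensen's inequality and the triangle inequality give
$$\|\langle C\zeta_i,C\zeta'_{i'}\rangle\|_m\le W_j\quad(i,i'\le j),\qquad W_{rj}\le r^2W_j.\tag{3}$$

Both bounds use a form of the Hoffmann-Jørgensen inequality (see [LT91]).

**Lemma 9.** *Let $X=\sum_ib_iu_i$ be a finite sum with fixed vectors $u_i$ and independent Bernoulli$(q)$ coefficients $b_i$. Let $\nu$ be a seminorm. If $\Pr[\nu(X)>t]\le\beta$, where $\beta<q$ and $\beta\le1/16$, then for all $p\ge1$,*
$$\|\nu(X)\|_p\lesssim t\Big(1+\frac p{\ln(1/\beta)}\Big).$$

*Proof.* Conditioning on all coefficients but $b_i$ shows that $\Pr[\nu(X)\ge\nu(u_i)/2]\ge q>\beta$. Hence $\nu(u_i)\le2t$.

Let $X'$ be an independent copy of $X$. The sum $X-X'$ has independent symmetric terms, and its seminorm exceeds $2t$ with probability at most $2\beta$. By Lévy's inequality, its partial sums started at any given index ever exceed $2t$ with probability at most $4\beta\le\sqrt\beta$. Restart the partial sums each time this happens. Every stretch contributes at most $4t$, so $\Pr[\nu(X-X')>4rt]\le\beta^{r/2}$ for integers $r\ge1$.

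Since $\nu(X')\le t$ with probability at least $1/2$, we get $\Pr[\nu(X)>(4r+1)t]\le2\beta^{r/2}$. Integrating this tail proves the claim. ∎

### 4.1 Removing the analyst

We use Krivine's rounding [Kri79, AN06]. There is a constant $K<2$ and, for each $d$, a pair of random functions $\eta,\eta'$ from the unit ball of $\mathbb R^d$ to $\{\pm1\}$ such that
$$\langle g,g'\rangle=K\,\mathbb E[\eta(g)\eta'(g')]\qquad\text{for all }g,g'.\tag{4}$$
The usual statement concerns unit vectors. It extends to the ball by padding $g$ and $g'$ in two different new coordinates. Each vector is rounded without reference to the others, so the rounding can be applied online.

**Lemma 10.** *Fix any query rule and consider the centered shift $\theta=C((x-q\mathbf 1)\circ g)$. Let $\alpha\ge m$ and $W=W_\alpha$. There are functions $U_j(y,x_1,\dots,x_j)\ge0$ such that the following hold under $P_i$ whenever $j\le i\le\alpha$:*

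1. *$\|H_j\|_m\le4W$ and $\|U_j\|_m\le W$.*
2. *$\|(H_j-H_{j-1})\mathbf 1\{U_{j-1}\le t\}\|_p\lesssim t\max(1,p/m)$ for $j\ge2$, $t>0$ and $p\ge1$.*
3. *$\mathbb E_2H_2=0$, and $\mathbb E_2H_2^p\le(m/\alpha^2)(4epW/m)^p$ for even $2\le p\le m$.*

*Proof.* Let $\mathcal D$ be the σ-field generated by the transcript and the secrets. Independently of the experiment, draw $(\eta,\eta')$ and ghost secrets $\hat x_a\sim\pi$. For disjoint sets $I,I'$ of copies, define
$$\xi_t=\eta(g_t)\sum_{a\in I}(x_{at}-\hat x_{at}),\qquad \xi'_t=\eta'(g_t)\sum_{a\in I'}(x_{at}-\hat x_{at}).$$
Averaging over the ghosts and applying (4) gives
$$\Big\langle\sum_{a\in I}\theta_a,\sum_{a\in I'}\theta_a\Big\rangle=K\,\mathbb E\big[\langle C\xi,C\xi'\rangle\mid\mathcal D\big].\tag{5}$$

Condition on $\eta,\eta'$ and on all secret bits, ghost bits and noise before step $t$. This determines $g_t$. The two sums at step $t$ are still independent and symmetric, so the signs in front of them do not affect their joint law. Consequently, *for every query rule, $\xi$ and $\xi'$ are independent and distributed as $\zeta_{|I|}$ and $\zeta_{|I'|}$.*

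**Claim 1.** Take a uniformly random $I\subseteq[j]$ and $I'=[j]\setminus I$. The left side of (5) averages to $H_j/2$, so $\|H_j\|_m\le2KW$ by (3) and Jensen's inequality.

Define the seminorm $\nu(w)=\|\langle Cw,C\zeta_\alpha\rangle\|_m$. With $I=[j]$, put $U_j=\mathbb E[\nu(\xi)^2\mid\mathcal D]^{1/2}$. This is the same function of $(y,x_1,\dots,x_j)$ in every experiment, and $\|U_j\|_m\le\|\nu(\xi)\|_m\le W$.

**Claim 2.** Apply Markov's inequality and then Lemma 9 with $\beta=e^{-m}$. For every $w$ and every $p\ge m$ this gives
$$\|\langle Cw,C\zeta_1\rangle\|_p\le\|\langle Cw,C\zeta_\alpha\rangle\|_p\lesssim(p/m)\,\nu(w).$$
Use (5) with $I=[j-1]$ and $I'=\{j\}$. By the conditional Cauchy–Schwarz inequality,
$$|H_j-H_{j-1}|\le K\,U_{j-1}\,\mathbb E\Big[\frac{\langle C\xi,C\xi'\rangle^2}{\nu(\xi)^2}\,\Big|\,\mathcal D\Big]^{1/2},$$
where $0/0=0$. Since $\xi'$ is independent of $\xi$, the last factor has $L^p$ norm $\lesssim p/m$. The case $p<m$ follows from the case $p=m$.

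**Claim 3.** Let $R=\langle C\zeta_1,C\zeta_1'\rangle$. By (5), $\mathbb E_2H_2=0$ and $\mathbb E_2H_2^p\le2^p\,\mathbb ER^p$.

Given $\zeta'_\alpha$, the variable $\langle C\zeta_\alpha,C\zeta_\alpha'\rangle$ is a sum of $\alpha$ independent symmetric copies of $X=\langle C\zeta_1,C\zeta'_\alpha\rangle$. Put $k=\lfloor m/p\rfloor$ and expand its conditional moment of order $kp$. All terms are nonnegative, and we keep those in which $k$ summands each appear $p$ times. The same reasoning gives $\mathbb EX^p\ge\alpha\,\mathbb ER^p$. Hence
$$W^{kp}\ge\binom\alpha k\frac{(kp)!}{(p!)^k}\,\mathbb E\Big[\mathbb E[X^p\mid\zeta_\alpha']^k\Big]\ge\Big(\frac\alpha k\Big)^k\Big(\frac ke\Big)^{kp}(\alpha\,\mathbb ER^p)^k .$$
Since $m/(2p)\le k\le m$, we conclude that $\alpha^2\,\mathbb ER^p\le m(2epW/m)^p$. ∎

### 4.2 Sufficient noise

**Lemma 11.** $\sigma_{\rm ad}\lesssim\sigma_\star$.

*Proof.* Put $\alpha=8n$, so that $\alpha\le16m/\varepsilon\le e^m$. By scaling and (3), it suffices to prove privacy at $\sigma=1$ under the assumptions
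$$q^2\Gamma^2\le v\varepsilon^2/m,\qquad W_\alpha\le vm,$$
where $v>0$ is a sufficiently small absolute constant.

Fix a query rule. Let $\mu=C(q\mathbf 1\circ g)$, and let $P_\mu$ be the law of $Y=\mu(Y)+Z$. We show that $P_\mu$ is $(\varepsilon/2,\delta/3)$-close to both $P$ and $Q$. This suffices because $1+e^{1/2}<3$.

**The mean.** By (4), $|\mu|^2\le Kq^2\Gamma^2\le2v\varepsilon^2/m$ on every transcript. Under $P$ and $P_\mu$, the log-likelihood ratio equals $\langle\mu,Z\rangle\mp|\mu|^2/2$. The martingale $\langle\mu,Z\rangle$ is subgaussian with variance proxy $2v\varepsilon^2/m$. Hence the log-likelihood ratio exceeds $\varepsilon/2$ in absolute value with probability at most $2e^{-m/(64v)}\le\delta/3$.

The map $y\mapsto y-\mu(y)$ is a causal bijection with a causal inverse. It turns the pair $(P_\mu,Q)$ into the pair $(P,Q)$ of a centered shift. From now on we work with that shift and apply Lemma 10.

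**Forward direction.** Call an index $j$ *bad* if $H_j>m$ or $U_j>\sqrt v\,m$. Let $J$ be the first bad index, or $\alpha$ if there is none. By Claim 1 and Markov's inequality,
$$P_j[j\text{ is bad}]\le(4v)^m+v^{m/2}\le2v^{m/2}.$$
By Claim 2, there is an absolute constant $c_1$ such that
$$\|(H_j-H_{j-1})\mathbf 1\{U_{j-1}\le\sqrt v\,m\}\|_p\le c_1\sqrt v\,\max(p,m).\tag{6}$$
Summing the exponential series gives, for small $v$,
$$\mathbb E_j\big[e^{2|H_j-H_{j-1}|};\,U_{j-1}\le\sqrt v\,m\big]\le e^m .$$
If $J=j\ge2$, then $j-1$ is not bad, so the Cauchy–Schwarz inequality gives
$$\mathbb E_j[e^{H_j};\,J=j,\ j\text{ is bad}]\le e^m\cdot e^{m/2}\cdot(2v^{m/2})^{1/2}.$$
This also holds for $j=1$, where $H_1=0$. If no index is bad, then $H_\alpha\le m$. Lemma 6 now yields
$$Q(L\ge e^{\varepsilon/2})\le2\alpha e^{3m/2}v^{m/4}+e^{m-(\alpha-1)\varepsilon/2}\le2e^{5m/2}v^{m/4}+e^{-5m/2}\le\delta/3 .$$

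**Reverse direction.** We apply Lemma 7 with $\mathcal G=\{U_1\le\sqrt v\,m\}$ and $\tau=v^{m/2}$. The estimates below hold for every query rule, and therefore for every $\theta^\Psi$.

Let $F$ be the event that both copies in $P_2$ lie in $\mathcal G$, so that $P_2(F^c)\le2v^{m/2}$. For every even $p\ge2$,
$$\mathbb E_2[H_2^p;F]\le(c_2\sqrt v\,p)^p\,\varepsilon^2/m$$
with an absolute constant $c_2$. For $p\le m$ this is Claim 3. For $p>m$ it follows from (6), because $m/\varepsilon^2\le e^{2p}$.

Now use $he^h\le h+2h^2\cosh h$ and $\mathbb E_2H_2=0$:
$$\mathbb E_2[H_2e^{H_2};F]\le\|H_2\|_2\,P_2(F^c)^{1/2}+2\sum_{p\ge2\text{ even}}\frac{\mathbb E_2[H_2^p;F]}{(p-2)!}\lesssim\frac{v\varepsilon^2}m .$$
For the first term we used Claim 3 and $v^{m/4}\le e^{-m}\le\varepsilon/\sqrt m$. By Lemma 7, every event with $P(E)\ge\delta/3$ satisfies
$$Q(E)\ge\big(1-O(\sqrt v\,\varepsilon)\big)P(E)\ge e^{-\varepsilon/2}P(E).$$
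Events with $P(E)<\delta/3$ satisfy the required inequality trivially. ∎

### 4.3 Necessary noise

We need to pass from a testing bound to a second moment. The combination of reverse hypercontractivity and energy minimization used below also appears in [AMD26, Theorem 2]; see [LHV20] for earlier converses by smoothing.

Write $\mathsf Uf(y)=\mathbb Ef(y/2+\sqrt3Z/2)$. Borell's reverse hypercontractive inequality [Bor82], with exponents $-1$ and $1/2$, states that for positive $f$,
$$\mathbb E[1/\mathsf Uf(Z)]\le\big(\mathbb E\sqrt{f(Z)}\big)^{-2}.$$

**Lemma 12.** *Let $S$ be a finitely supported random vector with law $\omega$, and let $0<\tau<1/2$. Suppose that $\Pr[S+Z\in E]\le\lambda P(E)+\tau$ for all $E$. Then there is a law $\tilde\omega\le\omega/(1-2\tau)$ such that independent $\tilde S,\tilde S'\sim\tilde\omega$ satisfy $\mathbb Ee^{\langle\tilde S,\tilde S'\rangle/4}\le8\lambda/\tau$.*

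*Proof.* The expectation equals $\|\tilde L\|_2^2$, where $\tilde L$ is the density of $\tilde S/2+Z$ with respect to $P$. Choose $\tilde\omega$ to minimize it. Put
$$\phi=\tilde L/\|\tilde L\|_2,\qquad F(s)=\mathbb E\phi(s/2+Z).$$
First-order optimality gives $\|\tilde L\|_2\le\mathbb E_{\omega'}F$ for every law $\omega'\le\omega/(1-2\tau)$.

Let $h=\mathsf U(\phi^2)$, so that $\mathbb Eh(Z)=1$. Borell's inequality for $f=\phi^2(s/2+\cdot)$ gives $\mathbb E[1/h(s+Z)]\le F(s)^{-2}$. Set $t=2\lambda/\tau$. If $F(s)^2>4t$, then $h(s+Z)>t$ with probability at least $3/4$. Therefore
$$\tfrac34\Pr[F(S)^2>4t]\le\Pr[h(S+Z)>t]\le\lambda/t+\tau=\tfrac32\tau .$$
We may thus take $\omega'$ to be $\omega$ conditioned on $F^2\le4t$, which gives $\|\tilde L\|_2^2\le4t$. ∎

**Lemma 13.** *$\sigma_{\rm fix}\gtrsim\sigma_\star$, even if only scalar queries with $g_t=\pm1$ are allowed.*

*Proof.* Choose signs $g$ with $|Cg|=\Gamma$, and suppose that these queries are private at $\sigma=1$. We must show that $\sigma_\star\lesssim1$.

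Let $S$ be the sum of $k=\lceil\ln(1/\delta)/(8\varepsilon)\rceil$ independent copies of $C(x\circ g)$. Removing the copies one at a time, as in group privacy, gives
$$\Pr[S+Z\in E]\le e^{k\varepsilon}P(E)+e^{k\varepsilon}\delta/\varepsilon .$$
Since $\sqrt\delta\le\varepsilon q$, Lemma 12 applies with $\lambda=e\delta^{-1/8}$ and $\tau=eq\delta^{3/8}$. For these values $8\lambda/\tau\le8/\delta\le e^{2m}$. Every moment $\mathbb E\langle\tilde S,\tilde S'\rangle^j=|\mathbb E\tilde S^{\otimes j}|^2$ is nonnegative. Keeping only the term $j=m$ of the exponential series, we obtain
$$\|\langle\tilde S,\tilde S'\rangle\|_m\le4e^2m .$$

We now remove the tildes. The laws of $S$ and $\tilde S$ are within $2\tau$ in total variation. So for any seminorm $\nu$,
$$\Pr\big[\nu(S)>e\|\nu(\tilde S)\|_m\big]\le e^{-m}+2\tau\le3\tau .$$
Because $\delta\le10^{-5}$, we have $3\tau<q$ and $3\tau\le\min(1/16,\delta^{1/5})$. Lemma 9 then gives $\|\nu(S)\|_m\lesssim\|\nu(\tilde S)\|_m$. Applying this to each argument of the inner product in turn yields $\|\langle S,S'\rangle\|_m\lesssim m$.

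First, $k^2q^2\Gamma^2=\mathbb E\langle S,S'\rangle\lesssim m$. Second, $C\zeta_k$ is distributed as the difference of two independent copies of $S$, so $W_k\lesssim m$. As $m/\varepsilon\le n\le11k$, these two bounds and (3) give $\sigma_\star\lesssim1$. ∎

Lemmas 11 and 13, together with $\sigma_{\rm fix}\le\sigma_{\rm ad}$, prove our first main result.

**Theorem 14.** *For Poisson sampling with $q\le1/2$ and $\delta\le(\varepsilon q)^2$, and for every real lower-triangular matrix $C$,*
$$\sigma_{\rm ad}^2\;\asymp\;\sigma_{\rm fix}^2\;\asymp\;\frac{q^2m}{\varepsilon^2}\max_{g\in\{\pm1\}^T}|Cg|^2+\frac1m\|\langle C\zeta_n,C\zeta_n'\rangle\|_m .$$

### 4.4 Computing the bound

**Corollary 15.** *Under the hypotheses of Theorem 14, $\sigma_{\rm ad}$ can be estimated within an absolute constant factor, with probability at least $0.9$, in time polynomial in the input size and $1/\delta$.*

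*Proof.* Semidefinite programming approximates $\Gamma^2$ within a constant factor [Nes98]. To estimate $W_n$, take the largest of $\lceil3/\delta^2\rceil$ independent samples of $X=|\langle C\zeta_n,C\zeta_n'\rangle|$. By Markov's inequality, this maximum exceeds $e^3W_n$ with probability at most $4\delta$.

Conversely, suppose that $\Pr[X>t]\le\delta^2$. Then $\Pr[X>t\mid\zeta_n]\le\delta$ outside a set of $\zeta_n$ of probability at most $\delta$. Outside that set, Lemma 9 bounds the conditional $L^m$ norm of $X$ by $O(t)$. This norm is a seminorm of $\zeta_n$, so a second application of Lemma 9 gives $W_n\lesssim t$. Hence, if $W_n>0$, then $\Pr[X>cW_n]>\delta^2$ for an absolute $c>0$. The maximum therefore exceeds $cW_n$ with probability at least $1-e^{-3}$. ∎

## 5 Analysis of Reused Samples

Lemma 10 requires each participation bit to be fresh when its query is chosen. In balls-in-bins sampling, the first epoch leaks information about all later ones. We now determine how much this can cost.

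Let $\bar\Phi$ be the standard Gaussian tail function, and define $z$ by $\bar\Phi(z)=\sqrt\delta$. Then $z>2.7$ and $z\asymp\sqrt m$. Shifting the Gaussian density gives
$$\bar\Phi(z-t)\ge e^{z\min(t,z)/2}\,\bar\Phi(z)\qquad(t\ge0).\tag{7}$$

### 5.1 The geometric-mean bound

**Lemma 16.** *Suppose that a balls-in-bins mechanism is $(\varepsilon,\delta)$-DP against fixed queries at $\sigma=1$, and fix $d$. After a fraction at most $4\delta$ of the bins is discarded, (2) holds for every query rule, with*
$$a\lesssim\Delta\varepsilon/\sqrt m,\qquad b\lesssim\min(1,\Delta/\sqrt m).$$

*Proof.* For a bin $s$ with pattern $x$ and a unit array $u$, let
$$h_s(u)=\max_g\langle C(x\circ g),u\rangle\in[0,\Delta].$$
Distinct bins use disjoint steps. A single sequence of fixed queries can therefore attain these maxima for all bins at once, even with a different $u$ for each bin.

We build the discarded set $\mathcal B$ greedily. As long as some $u$ and $t\ge0$ satisfy
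$$\pi\{s\notin\mathcal B:h_s(u)\ge t\}>4e\,\bar\Phi(t),$$
add these bins to $\mathcal B$ and record the pair $(u,t)$. When the process stops, choose fixed queries that point each discarded bin along its recorded $u$. Let $E$ be the union of the recorded half-spaces $\{\langle y,u\rangle\ge t\}$. Then $Q(E)\ge\pi(\mathcal B)/2$ and $P(E)\le\pi(\mathcal B)/(4e)$. Privacy forces $\pi(\mathcal B)\le4\delta$.

Let $\tilde\pi$ be uniform on the remaining bins. Fix $u$ and write $h=h_s(u)$. By construction,
$$\tilde\pi(h\ge t)\le11\,\bar\Phi(t)\le6e^{-t^2/2}.\tag{8}$$

Next point every bin along $u$ and test the event $\{\langle y,u\rangle\ge z\}$. By (7),
$$\mathbb E_\pi e^{z\min(h,z)/2}\le e^\varepsilon+\sqrt\delta\le1+3\varepsilon .$$
Use this bound below $z$, and use (8) above $z$ together with $\int_z^\infty\bar\Phi\le\sqrt\delta/z$. We obtain
$$\mathbb E_{\tilde\pi}h\lesssim\varepsilon/z,\qquad\tilde\pi(h\ge t)\le6e^{-zt/2}\quad(t\ge0).$$
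Since $h\le\Delta$, the two tail bounds give $\tilde\pi(h\ge t)\le6e^{-t^2/(2b_0)}$ with $b_0=\min(1,\Delta/z)$.

On every transcript, $|\langle\theta(s,y),u\rangle|\le h_s(u)$. Thus every one-dimensional marginal of $\theta(\cdot,y)$ is subgaussian with variance proxy $O(b_0)$. The transportation lemma [BLM13, Lemma 4.18] says that a variable with variance proxy $V$ has its mean changed by at most $\sqrt{2V\,\mathrm{KL}}$ under a change of measure. Taking the supremum over $u$ gives
$$|\mathbb E_{\pi'}\theta-\mathbb E_{\tilde\pi}\theta|^2\lesssim b_0\,\mathrm{KL}(\pi'\|\tilde\pi).$$
Finally, $|\mathbb E_{\tilde\pi}\theta|$ is at most $\Delta$ and at most $O(\varepsilon/z)$, so its square is $O(\Delta\varepsilon/z)$. ∎

**Theorem 17.** *For balls-in-bins sampling and every real lower-triangular $C$, the noise required for $(\varepsilon,5\delta)$-DP against adaptive queries is $O(\sqrt{\sigma_{\rm fix}\,\sigma_{\rm un}})$.*

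*Proof.* Take any noise level that is private against fixed queries, and scale it to 1. Put $\sigma^2=B\Delta\sqrt m/\varepsilon$ for a large absolute constant $B$, and condition on the bin not being discarded.

For the shift $\theta/\sigma$, the parameters of Theorem 8 satisfy
$$u=\frac a{\sigma^2}+\frac{b\Delta^2}{\sigma^4}\lesssim\frac{\varepsilon^2}{Bm},\qquad\frac{\sigma^2}{4b}\gtrsim\frac{Bm}\varepsilon .$$
For large $B$, the order $\alpha=8n$ is admissible and $\alpha u\le\varepsilon/4$. Lemma 6 with $J=\alpha$ gives
$$Q(L\ge e^{\varepsilon/2})\le e^{-(\alpha-1)\varepsilon/4}\le\delta .$$
Lemma 7, with $\tau=0$ and $\rho^2=2ue^{2u}$, gives $Q(E)\ge e^{-\varepsilon/2}P(E)$ whenever $P(E)\ge\delta$.

Restoring the discarded bins adds at most $4\delta$ in the forward direction. In the reverse direction it costs a factor $1-4\delta\ge e^{-\varepsilon/2}$. ∎

### 5.2 Matching attacks

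**Theorem 18.** *There are instances with $\sigma_{\rm fix}\le1$ of each of the following kinds. The lower bounds on $\sigma_{\rm ad}$ hold even at $(\varepsilon,5\delta)$.*

* **I.** *For any fixed $\varepsilon,\delta$: balls-in-bins sampling, with $\sigma_{\rm un}\to\infty$ and $\sigma_{\rm ad}\gtrsim\sqrt{\sigma_{\rm un}}$.*
* **II.** *For any fixed $\varepsilon,\delta$: a scheme that samples all steps at the same rate, with $\Delta\to\infty$ and $\sigma_{\rm ad}\gtrsim\Delta/\sqrt{\ln\Delta}=\sigma_{\rm un}^{1-o(1)}$.*
* **III.** *For $\varepsilon=1$ and $\delta=N^{-2}$: balls-in-bins sampling with $N\to\infty$ bins, and $\sigma_{\rm ad}\gtrsim(\ln N)^{1/4}$.*

Part III has sampling rate $q=1/N$ and $\delta=(\varepsilon q)^2$. It therefore separates the two schemes within the parameter range of Theorem 14.

*Proof.* The attack resembles overfitting in adaptive data analysis [DFH+15]. The analyst first finds a short list of candidate secrets, and then makes all candidates push the same output row.

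**Construction.** The parameters are integers $N,k$ and positive reals $\beta$ and $\kappa\le D$. The secret is a uniform pair $(s,i)\in[N]\times[k]$. For $F,A\subseteq[N]$, write $\chi(F,A)=(-1)^{|F\cap A|}$. There are three stages.

1. The first stage has $N$ steps, and the record joins step $s$. Each column has the single nonzero entry $D$, on the diagonal.
2. The second stage has a step $(F,I)$ for each $F\subseteq[N]$ and $I\in[N]^k$, ordered by $F$ first. The record joins this step if $I_i=s$.
3. The third stage repeats the participation pattern of the first stage $2^N$ times, with zero columns. We label $2^N$ of its rows by the sets $A\subseteq[N]$.

Say that $A$ is *open to* $I$ if $|A|\le\beta N$ and $A$ contains an entry of $I$. Column $(F,I)$ has the entry $\kappa\chi(F,A)/(2^NN^{k-1})$ in each row $A$ that is open to $I$, and zeros elsewhere. Every step is sampled at rate $1/N$. For $k=1$ the scheme is balls-in-bins.

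For fixed queries, the third-stage shift is $\kappa\,\mathbb E[\phi_I\mid I_i=s]$, where $I$ is uniform and
$$\phi_I(A)=\mathbf 1\{A\text{ is open to }I\}\;2^{-N}\sum_F\chi(F,A)\,g_{F,I}.$$
Parseval's identity gives $|\phi_I|\le1$, so $D\le\Delta\le2D$. Let $\bar\phi_I(A)=|\phi_I(A)|$. Each $A$ is open to at most a fraction $k\beta$ of the tuples $I$, so the Cauchy–Schwarz inequality gives
$$|\mathbb E\phi_I|^2\le|\mathbb E\bar\phi_I|^2\le k\beta.\tag{9}$$

**The attack.** Assume that $\beta+1/(\beta N)\le1/6$, which will hold in all three cases. Let $t=2\sqrt{\ln(1/\beta)}$ and suppose that $\sigma\le D/t$.

In the first stage use $g=1$, and let $A$ be the set of rows whose output is at least $t\sigma$. If the record is present, then $s\in A$ with probability at least $1/2$, and $\mathbb E|A|\le1+\beta^2N$. Hence, with probability at least $1/3$, both $s\in A$ and $|A|\le\beta N$.

In the second stage use $g_{F,I}=\chi(F,A)$. Row $A$ then has a nonnegative shift, which equals $\kappa$ on the event just described. Without the record, row $A$ is pure noise. By (7), privacy at $(\varepsilon,5\delta)$ for the event $\{Y_A\ge z\sigma\}$ requires
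$$\tfrac13\big(e^{z\min(\kappa/\sigma,\,z)/2}-1\big)\le e^\varepsilon-1+5\sqrt\delta\le7\varepsilon .$$
Since $z^2>2\ln22$, this forces $\kappa/\sigma\le42\varepsilon/z$. We have shown that
$$\sigma_{\rm ad}\gtrsim\min\Big\{\frac D{\sqrt{\ln(1/\beta)}},\ \frac{\kappa\sqrt m}\varepsilon\Big\}.\tag{10}$$

It remains to choose parameters for which fixed queries are private at $\sigma=1$. The total variation distance between $P$ and $Q$ is at most $\sqrt{A_2-1}$. When $k=1$, we also have
$$\langle\theta_a,\theta_b\rangle\le D^2\mathbf 1\{s_a=s_b\}+\kappa^2r_{ab},\qquad r_{ab}=\langle\bar\phi_{s_a},\bar\phi_{s_b}\rangle\in[0,1].\tag{11}$$
By (9), $\mathbb Er_{ab}\le\beta$ and $\mathbb E[r_{ab}\mid s_a]\le\sqrt\beta$.

**Case I.** Let $\kappa\to\infty$, with
$$k=1,\qquad\beta=e^{-2\kappa^2},\qquad D=\kappa^2\sqrt m/\varepsilon,\qquad N=\lceil e^{3D^2}\rceil .$$
By (11), $A_2-1\le\beta e^{\kappa^2}+e^{2D^2}/N\to0$. Now (10) gives $\sigma_{\rm ad}\gtrsim\kappa\sqrt m/\varepsilon$, while $\sigma_{\rm un}\asymp\kappa^2m/\varepsilon^2$.

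**Case II.** Let $\kappa=D\to\infty$, with
$$k=\lceil D^4\rceil,\qquad\beta=k^{-2},\qquad N=\lceil e^{3D^2}\rceil .$$
The variables $\mathbb E[\phi_I\mid I_i]-\mathbb E\phi_I$ for $i\in[k]$ are projections of $\phi_I$ onto mutually orthogonal subspaces. By (9), the third-stage shift therefore has mean square norm at most $D^2(k\beta+1/k)\to0$. Deleting it changes $Q$ by $o(1)$ in total variation. The remaining shift has $A_2-1\le e^{D^2}/N\to0$. Now (10) gives $\sigma_{\rm ad}\gtrsim D/\sqrt{\ln D}$.

**Case III.** Put
$$k=1,\qquad D^2=\tfrac1{10}\ln N,\qquad\alpha=2m,\qquad\kappa^2=D/\alpha,\qquad\beta=e^{-4D}.$$
Then (10) gives $\sigma_{\rm ad}\gtrsim\sqrt D$, as required.

To prove privacy against fixed queries, call $j$ a *repeat* if $s_j\in\{s_1,\dots,s_{j-1}\}$. Let $J$ be the fifth repeat, or $\alpha$ if there are fewer than five. Condition on a history $s_1,\dots,s_{j-1}$ with at most four repeats. By (11),
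$$H_j-H_{j-1}\le5D^2\mathbf 1\{j\text{ is a repeat}\}+DX,$$
where $X\in[0,1]$ has conditional mean at most $\sqrt\beta$. So non-repeats contribute at most $1+e^{-D}$ to the conditional mean of $e^{H_j-H_{j-1}}$. Repeats contribute at most $\alpha N^{-1}e^{5D^2+D}=N^{-1/2+o(1)}$.

Since $\alpha=O(D^2)$, we have $(1+e^{-D})^\alpha\to1$. Summing over the positions of the repeats in Lemma 6 gives
$$Q(L\ge e)\le\alpha^5N^{-5/2+o(1)}+(1+o(1))e^{-(\alpha-1)}=o(\delta).$$
For the reverse direction, (11) gives $\mathbb E_2[H_2e^{H_2}]\le e\beta+N^{-1/2}=o(1/m)$ for large $N$, and Lemma 7 applies with $\tau=0$. ∎

These matrices are singular. Adding a sufficiently small positive multiple of the identity makes them invertible and preserves all three conclusions.

## 6 Discussion

The ratio $\sigma_{\rm un}/\sigma_{\rm fix}$ measures the gain from sampling against fixed queries. Against adaptive queries, Poisson sampling keeps a constant fraction of this gain. Balls-in-bins sampling keeps its square root in the worst case, and a general scheme may keep almost none of it. For nonnegative matrices these differences cannot be seen, because one sequence of queries is the worst for all secrets at once. For signed matrices, an accountant that checks only fixed queries can underestimate the noise by an unbounded factor.

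Passing from $C$ to $|C|$ is always safe, but it can be very wasteful. Let $\mathsf H$ be an orthogonal Hadamard matrix of order $T/2$, and take
$$C=\begin{pmatrix}I&0\\ \mathsf H&I\end{pmatrix}.$$
For fixed $q,\varepsilon,\delta$, Theorem 14 gives noise of order $\sqrt T$ for $C$ and of order $T$ for $|C|$.

Our results have several limits. We assume $\varepsilon\le1$ and that records are sampled independently of one another, which excludes shuffling. The constants in Theorems 14 and 17 are not optimized, so these theorems do not replace numerical accountants where those apply. The instances in Theorem 18 use exponentially many epochs, and we do not claim that matrices now in use are vulnerable. The best constant in Theorem 14 remains open, as does the cost of adaptivity for balls-in-bins sampling with few epochs.
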